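# OPTIMAL ORDER OF CONVERGENCE OF INTERIOR PATH-FOLLOWING METHODS WITHOUT STRICT COMPLEMENTARITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how fast an interior path-following method can converge to a regular solution of a nonlinear complementarity problem that is not strictly complementary. The methods considered are deterministic, use function and Jacobian values, and cannot exploit a point outside the neighborhood of the central path that is much better than all earlier points inside it. Order is measured per evaluation. If the neighborhood bounds the infeasibility by the $p$th power of the centering parameter, $1/2\le p\le1$, and the Jacobian is Lipschitz continuous, then the best order is $1/p$; for $p=1$, superlinear convergence cannot be guaranteed. For $p=1$ and for feasible methods, Hölder smoothness of order $r\in[2,4]$ raises the best order to $(1+\sqrt{2r-3})/2$. Further smoothness does not help: the golden ratio is the best order that can be guaranteed in all dimensions, even for analytic strongly monotone functions. The superlinear orders are attained locally by a method that uses one evaluation and one factorization per iteration.

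## 1 Introduction

Given a continuous function $F:\Re^n_+\mapsto\Re^n$, the complementarity problem (CP) asks for an $(x,y)$ with
$$x\ge0,\qquad y\ge0,\qquad x^Ty=0,\qquad y=F(x).\tag{1}$$
Interior path-following methods approach a solution through a neighborhood of the central path, such as
$$\mathcal N^p_\beta:=\{(x,y,\mu)\in\Re^{2n}_{++}\times(0,1):\ \beta_1\mu e\le Xy\le\beta_2\mu e,\ \|F(x)-y\|\le\beta_3\mu^p\}.\tag{2}$$
Here $\beta\in(0,1)\times(1,\infty)\times\Re_{++}$, $X=\mathrm{diag}(x)$, $e$ is the vector of 1s, and $1/2\le p\le\infty$. Feasible methods have $p=\infty$ (with $\mu^\infty:=0$), and infeasible methods usually have $p=1$ [11, 14]. For a solution $(x^*,y^*)$, let
$$I^*:=\{i:x_i^*>0\},\qquad J^*:=\{i:y_i^*>0\},\qquad D^*:=\{i:x_i^*=y_i^*=0\}.$$
The solution is strictly complementary if $D^*=\emptyset$. We call it *regular* if $F'(x^*)_{I^*I^*}$ is nonsingular.

Superlinear convergence to a regular, strictly complementary solution is well understood [2, 6, 11, 14]. Without strict complementarity, Monteiro and Wright [5] showed that methods whose steps resemble pure Newton steps cannot converge superlinearly, even for affine $F$. In the affine case, other steps overcome this obstacle [3, 8, 9]; see [4] for recent work on semidefinite programs. For nonlinear $F$, Tseng [12] obtained an order arbitrarily close to 2 when $F'$ is Lipschitz continuous. To do so he enlarged the neighborhood to $p=1/2$, and he suggested that his analysis requires this. Since the central path itself is feasible, it is not evident that every method does. We therefore ask: *what is the best order of convergence that $\mathcal N_\beta^p$ permits?*

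To make the question precise, call $x$ *admissible* if $(x,y,\mu)\in\mathcal N^p_\beta$ for some $y$ and $\mu$. Let $R(x):=\|\min\{x,F(x)\}\|$, and fix any $\gamma\in(0,1)$. A *confined method* is given a starting triple $(x^0,y^0,\mu_0)\in\mathcal N^p_\beta$, together with $F(x^0)$ and $F'(x^0)$. It then chooses trial points $x^1,x^2,\dots$ in $\Re^n_+$, each as an arbitrary function of the earlier answers. Put
$$R_t:=\min\{R(x^j):\ j\le t,\ x^j\text{ admissible}\}.$$
If $x^t$ is not admissible and $R(x^t)<\gamma R_{t-1}$, the method is told only that $x^t$ is *rejected*. Otherwise it receives $F(x^t)$ and $F'(x^t)$. The *order* of a run with $R_t\to0$ is $\limsup_{t}(\ln(1/R_t))^{1/t}$.

Thus memory and computation are unlimited, and line searches and auxiliary evaluations are allowed. The method may not, however, make its progress outside the neighborhood. [Some such restriction is needed, since otherwise one could ignore the neighborhood and apply Newton's method on a face of $\Re^n_+$.]

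We call $F$ *$r$-smooth* if its derivatives of orders $1,\dots,j$, where $j:=\lceil r\rceil-1$, exist and are bounded, and the $j$th is Hölder continuous with exponent $r-j$. In particular, 2-smooth means that $F'$ is bounded and Lipschitz continuous. Let
$$m:=\min\{2p,2\},\qquad q(m,r):=\frac{1+\sqrt{1+m(r-2)}}{m},\qquad\phi:=q(2,4)=\frac{1+\sqrt5}2,\tag{3}$$
so $q(m,r)$ is the positive root of $mq^2=2q+r-2$. Our results for confined methods are as follows.

| Neighborhood | Smoothness | Best order |
|---|---|---|
| $1/2\le p<1$ | $r=2$ | $1/p$ |
| $1/2<p<1$ | $2<r\le4p$ | $q(2p,r)$ |
| $1\le p\le\infty$ | $r=2$ | not superlinear |
| $1\le p\le\infty$ | $2<r\le4$ | $(1+\sqrt{2r-3})/2$ |
| $1\le p\le\infty$ | $r\ge4$, or analytic | $\phi$ |

Each superlinear order is attained near any regular solution, from a well-centered starting point within $O(\sqrt{\mu_0})$ of it (Proposition 1). For $p\ge1$ the iterates generated are feasible. No higher order can be guaranteed, even for strongly monotone $F$. In the first four rows this holds already for $n=2$ (Proposition 2). In the last row, each order above $\phi$ is excluded once $n$ is large enough (Proposition 3). Hence, with a Lipschitz Jacobian, a confined method needs $p<1$ for superlinear convergence and Tseng's exponent $1/2$ for order 2. To our knowledge, these are the first such bounds that make no assumption on the form of the steps.

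Our algorithm takes its index sets from [12]. It scales the degenerate components with $\sqrt\mu$, an idea used in [8, 9, 12], and applies inverse Hermite interpolation [10] along the previous step, in the spirit of tensor methods [7]. The lower bounds add perturbations that vanish at earlier trial points, as Brent, Winograd and Wolfe [1] did for root finding; see [13] on the limited value of memory in several variables. The main new argument is in Section 5.

In our notation, $\|\cdot\|$ is the 2-norm, $\mathrm{Id}$ is the identity matrix, and $x_I$ and $M_{II}$ are the subvector and submatrix indexed by $I$. For $w\in\Re^n$ we write $\tilde w:=(w_2,\dots,w_n)$, and $\partial_1$ denotes differentiation with respect to $w_1$. Iteration counters are superscripts on vectors, matrices and mappings into $\Re^n$, and subscripts on scalars and scalar functions.

## 2 Algorithm Description

In this section we describe a local method. It is parameterized by $p$ and by an $r$ satisfying
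$$2\le r\le2m,\qquad r>m.\tag{4}$$

**Algorithm 1** *Given $(x^0,y^0,\mu_0)$, let $I:=\{i:x^0_i>\mu_0^{1/4}\}$ and $J:=\{i:y^0_i>\mu_0^{1/4}\}$, and let $D$ consist of the remaining indices. Define $\Phi_i(x):=F_i(x)$ for $i\in I$ and $\Phi_i(x):=x_i$ for $i\notin I$. Writing $\mu_t=\tau_t^2$ and $\ell_t=\ln(1/\tau_t)$, let*
$$\tau_1:=(1-1/\ell_0)\tau_0,\qquad\tau_{t+1}:=\big(\ell_t^5\,\tau_t^2\,\tau_{t-1}^{r-2}\big)^{1/m}\quad(t\ge1).\tag{5}$$

**Iteration $t$** ($t=0,1,\dots$). *Let $w^t:=\Phi(x^t)$ and $A^t:=\Phi'(x^t)^{-1}$, and define the target $\hat w^{t+1}$ by*
$$\hat w^{t+1}_i:=\frac{\mu_{t+1}}{x_i^t}\ \ (i\in I),\qquad\hat w_i^{t+1}:=\frac{\mu_{t+1}}{F_i(x^t)}\ \ (i\in J),\qquad\hat w^{t+1}_D:=\frac{\tau_{t+1}}{\tau_0}x^0_D.\tag{6}$$
*If $t=0$, let $x^1:=x^0+A^0(\hat w^1-w^0)$. Otherwise let*
$$d:=w^{t-1}-w^t,\qquad\lambda:=\frac{\tau_{t+1}-\tau_t}{\tau_{t-1}-\tau_t},\qquad u:=\hat w^{t+1}-w^t-\lambda d,$$
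$$\begin{aligned}x^{t+1}:={}&x^t+A^t(\lambda d+u)+\lambda^2(3-2\lambda)(x^{t-1}-x^t-A^td)\\&+\lambda(A^{t-1}-A^t)\big(u+\lambda(\lambda-1)d\big).\end{aligned}\tag{7}$$
*Let $y^{t+1}:=F(x^{t+1})$, except that $y_I^{t+1}:=\hat w_I^{t+1}$ if $p<1$.*

The targets lie within $O(\mu_t)$ of a fixed ray. Formula (7) estimates $\Phi^{-1}(\hat w^{t+1})$ by cubic extrapolation along the line through $w^{t-1}$ and $w^t$, with a first-order correction for the small displacement $u$ from that line. An iteration requires one evaluation of $(F,F')$, one factorization of $F'(x^t)_{II}$, and one solve with each of the last two factorizations. The rows of $A^t$ outside $I$ are those of $\mathrm{Id}$, so
$$x_i^{t+1}=\hat w_i^{t+1}\qquad\forall i\notin I.\tag{8}$$

## 3 Local Superlinear Convergence Analysis

We first bound the error of the extrapolation formula.

**Lemma 1** *Let $G$ be $r$-smooth on a ball $W$, where $2\le r\le4$. Let $w^t$, $w^{t-1}=w^t+d$, $w^t+\lambda d$ and $w^t+\lambda d+u$ lie in $W$, and suppose $x^j=G(w^j)$ and $A^j=G'(w^j)$ for $j=t-1,t$. Then (7) differs from $G(w^t+\lambda d+u)$ by at most*
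$$C\big(\Lambda^2\|d\|^r+\Lambda\|d\|^{\bar r}\|u\|+\|u\|^2\big),$$
*where $\Lambda:=|\lambda|(1+|\lambda|)$, $\bar r:=\min\{r-1,2\}$, and $C$ depends only on the smoothness bounds of $G$.*

**Proof.** Let $g(s):=G(w^t+sd)$ and $M(s):=G'(w^t+sd)$. Then
$$G(w^t+\lambda d+u)=g(\lambda)+M(\lambda)u+O(\|u\|^2).$$
Formula (7) is $g(\lambda)+M(\lambda)u$ with $g$ replaced by its cubic Hermite interpolant at $0,1$ and $M$ by its linear interpolant at $0,1$.

Let $\psi$ be $g$ minus its Taylor polynomial at 0 of degree $\lceil r\rceil-1\le3$. Then $\psi(s)=O(|s|^r\|d\|^r)$ and $\psi'(s)=O(|s|^{r-1}\|d\|^r)$. The interpolant reproduces cubics, so its error at $\lambda$ is
$$\psi(\lambda)-\lambda^2(3-2\lambda)\psi(1)-\lambda^2(\lambda-1)\psi'(1)=O(\Lambda^2\|d\|^r).$$
Likewise, $M(s)$ is an affine function of $s$ plus $O(|s|^{\bar r}\|d\|^{\bar r})$, so the error of its interpolant is $O(\Lambda\|d\|^{\bar r})$. ∎

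The next proposition shows that Algorithm 1 never leaves the neighborhood, so that it is a confined method of order $q(m,r)$.

**Proposition 1** *Let $p\ge1/2$ and $r$ satisfy (4). Let $(x^*,y^*)$ be a regular solution, with $F$ defined and $r$-smooth on a ball around $x^*$. Fix $\kappa>0$ and neighborhood parameters $\beta,\bar\beta$ with $\beta_1<\bar\beta_1$ and $\bar\beta_2<\beta_2$. There exists $\delta>0$ such that, if*
$$(x^0,y^0,\mu_0)\in\mathcal N^1_{\bar\beta},\qquad\|x^0-x^*\|\le\kappa\sqrt{\mu_0},\qquad\mu_0\le\delta,$$
*then Algorithm 1 is well defined, $(x^t,y^t,\mu_t)\in\mathcal N^p_\beta$ for all $t\ge1$, and $\|x^t-x^*\|=O(\sqrt{\mu_t})$. Moreover, $\ln(1/\mu_t)/q(m,r)^t$ has a finite positive limit.*

**Proof.** Below, $O(\cdot)$ and $o(\cdot)$ refer to $\mu_0\to0$ and are uniform in $t$ and in the starting point.

We begin with the sequence (5), which satisfies
$$m\ell_{t+1}=2\ell_t+(r-2)\ell_{t-1}-5\ln\ell_t.$$
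Suppose $\ell_{t-1}\le\ell_t\le4\ell_{t-1}$, as is true for $t=1$. Then $\ell_{t+1}\le4\ell_t$ and, for large $\ell_0$,
$$m(\ell_{t+1}-\ell_t)\ge(r-m)\ell_t/4-5\ln\ell_t\ge(r-m)\ell_t/8.$$
By induction, $\ell_t$ grows at least geometrically and $\tau_{t+1}\le\tau_t/2$ for $t\ge1$.

Let $q:=q(m,r)$ and $\bar q:=q-2/m\in[0,q)$. The positive numbers $\sigma_t:=\ell_t+\bar q\ell_{t-1}$ satisfy $\sigma_{t+1}=q\sigma_t-(5/m)\ln\ell_t$. Since $\sum_t(\ln\ell_t)/\sigma_t<\infty$, the ratio $\sigma_t/q^t$ has a finite positive limit. Since $\bar q<q$, so does $\ell_t/q^t$.

We turn to the iterates. We have $(x^0,y^0)=(x^*,y^*)+O(\tau_0)$, so $I=I^*$, $J=J^*$ and $D=D^*$. Thus $\Phi(x^*)=0$ and $\Phi'(x^*)$ is nonsingular, and $\Phi$ has an $r$-smooth local inverse $G$ on a ball $W$ around 0. Take $W$ so small that $x_I\ge x_I^*/2$ and $F_J(x)\ge y_J^*/2$ on $G(W)$. Let $\bar w$ equal $x_D^0/\tau_0$ on $D$ and zero elsewhere. Then $\|\bar w\|\le\kappa$, and (2) gives $w^0=\tau_0\bar w+O(\tau_0^2)$. We claim that
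$$w^t\in W,\qquad x^t=G(w^t),\qquad\|w^t-\hat w^t\|\le\tau_t^m/\sqrt{\ell_0}\qquad\forall t\ge1.\tag{9}$$
Suppose this holds up to some $t\ge0$. By (6),
$$\hat w^j=\tau_j\bar w+O(\tau_j^2)\ \ (1\le j\le t+1),\qquad w^j=\tau_j\bar w+O\big(\tau_j^2+\tau_j^m/\sqrt{\ell_0}\big)\ \ (j\le t).\tag{10}$$
Since $\Phi$ is Lipschitz continuous, (9) for $t+1$ will follow from
$$x^{t+1}=G(\hat w^{t+1})+O(\tau_{t+1}^m/\ell_t).\tag{11}$$
For $t=0$ we have $\hat w^1-w^0=O(\tau_0/\ell_0)$, and Taylor's formula gives (11). For $t\ge1$ we have $|\lambda|\le\ell_t\tau_t/\tau_{t-1}$ and $d=O(\tau_{t-1})$. The multiples of $\bar w$ in (10) cancel in $u$, so
$$u=O(\tau_t^m+|\lambda|\tau_{t-1}^m)=O(\ell_t\tau_t\tau_{t-1}^{m-1}).$$
Also $\lambda d=O(\ell_t\tau_t)=o(1)$, so Lemma 1 applies. It bounds the error in (11) by a constant times
$$\ell_t^4\,\tau_t^2\big(\tau_{t-1}^{r-2}+\tau_{t-1}^{\bar r+m-2}+\tau_{t-1}^{2m-2}\big).$$
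By (4) and $1\le m\le2$, both $\bar r+m$ and $2m$ are at least $r$. Hence (5) yields (11), which proves (9). In particular, $x^t=x^*+O(\tau_t)$.

It remains to verify (2) for $t\ge1$. By (6), (8) and (9), $x^t>0$. For $i\in J$, (8) gives
$$x_i^ty_i^t=\mu_tF_i(x^t)/F_i(x^{t-1})=\mu_t(1+o(1)).$$
For $i\in I$ we have $x_i^t\hat w_i^t=\mu_t(1+o(1))$. If $p\ge1$, then $m=2$ and (9) gives $x_i^ty_i^t=\mu_t(1+o(1))$, while $y^t=F(x^t)$. If $p<1$, then $y_I^t=\hat w^t_I$ and (9) gives $\|F(x^t)-y^t\|=o(\mu_t^p)$.

For $i\in D$, the function $F_i\circ G$ vanishes at 0. By (10), $F_i(x^t)/\tau_t=(F_i\circ G)'(0)\bar w+o(1)$ for all $t\ge0$. Since $x_i^t=\tau_t\bar w_i$, we obtain
$$x_i^ty_i^t/\mu_t=x_i^0y_i^0/\mu_0+o(1)\in[\beta_1,\beta_2].$$
Thus (2) holds when $\mu_0$ is small. ∎

The proof shows that $\delta$ depends on $F$ only through the radius of the ball, the smoothness bounds, $\|(F'(x^*)_{I^*I^*})^{-1}\|$ and the smallest positive component of $(x^*,y^*)$. The bound $\|x^0-x^*\|\le\kappa\sqrt{\mu_0}$ is automatic near a solution satisfying the nondegeneracy condition of [12, Lemma 4]. If $F$ is more than $2m$-smooth, we run the method with $r=2m$. For $p\ge1$ this gives a feasible method of order $\phi$.

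## 4 Lower Bounds Under Finite Smoothness

All of our hard problems are small perturbations of one affine problem. Let $n\ge2$ and
$$G^0(w):=(w_1,\ w_2+1-w_1/4,\ w_3+1,\ \dots,\ w_n+1).$$
We call $F=G^{-1}$ a *test function* if $G:\Re^n\mapsto\Re^n$ is continuously differentiable, $G_1(w)=w_1$, and $G-G^0$ and its Jacobian are bounded in norm by $1/50$. Then $\|G'-\mathrm{Id}\|\le0.27$, so $G$ is indeed invertible and $\|F'-\mathrm{Id}\|\le1/2$. Thus $F$ is strongly monotone, and it is as smooth as $G$. The unique solution of CP is $(G(0),0)$. It is regular, with $I^*=\{2,\dots,n\}$ and $D^*=\{1\}$.

The following lemma shows that a test function maps the admissible points into a cusp (a cone if $m=1$).

**Lemma 2** *There exists $K\ge1$, depending only on $n$ and $\beta$, such that for every test function $F$ and every admissible $x$, the vector $w=F(x)$ satisfies*
$$\|\tilde w\|\le Kw_1^m,\qquad\|w\|\le KR(x).$$

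**Proof.** Let $(x,y,\mu)\in\mathcal N^p_\beta$. Since $w_1=x_1$ and $\mu^p\le\sqrt\mu$, we have
$$x_1(x_1+\beta_3\sqrt\mu)\ge\beta_1\mu,\qquad x_1(x_1-\beta_3\sqrt\mu)\le\beta_2\mu.$$
So $x_1/\sqrt\mu$ lies between two positive constants. For $i\ge2$, the equation $x=G(w)$ now gives $x_i\ge y_i+3/4-C\sqrt\mu$ for a constant $C$. If $C\sqrt\mu\le1/4$, then $y_i\le2\beta_2\mu$. Otherwise $\mu$ is bounded away from zero, while $y_i(y_i-C)\le\beta_2$. In both cases $y_i=O(\mu)$, so $\tilde w=O(\mu+\mu^p)=O(w_1^m)$. The second inequality follows because $w_1$ is bounded and $R(x)\ge w_1$. ∎

We now describe a construction that serves for all of our lower bounds. Let
$$\mathcal C:=\{w\in\Re^n:\ w_1\ge0,\ \|\tilde w\|\le2Kw_1^m\},\qquad c_1:=\gamma/(2K).$$
Fix a confined method and any $\mu_0\in(0,1)$. Start it at the point with parameter $\mu_0$ on the central path of $F^0:=(G^0)^{-1}$, and put $w^0:=F^0(x^0)$. At step $t\ge1$ we choose a smooth $\rho_t:\Re^n\mapsto\Re_+$ and a unit vector $v^t$ with $v_1^t=0$, in such a way that
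$$\sum_{t\ge1}\sup_w\big(\rho_t(w)+\|\rho_t'(w)\|\big)\le1/50.\tag{12}$$
When the method proposes $x^t$, we choose $s_t\in\{-1,1\}$ with $s_t(v^t)^TF^{t-1}(x^t)\le0$ and put
$$G^t:=G^{t-1}+s_t\rho_tv^t,\qquad F^t:=(G^t)^{-1},\qquad w^t:=F^t(x^t).$$

We then declare $t$ to be either *kept* or *discarded*; the index 0 is kept. If $t$ is discarded, we answer that $x^t$ is rejected. If $t$ is kept, we compute the answer from $w^t$ and $(F^t)'(x^t)$, using $w^j$ as the function value at each earlier kept $x^j$ and treating the discarded points as not admissible. By (12), $F:=(\lim_tG^t)^{-1}$ is a test function. The next lemma gives conditions under which all of these answers are correct for $F$.

**Lemma 3** *In this construction,*
$$\|\tilde w^t\|\ge|(v^t)^Tw^t|\ge\rho_t(w^t)/2\qquad\forall t\ge1.\tag{13}$$
*Suppose in addition that:*

*(a) if $t$ is kept, then $\rho_j(w^t)=0$ for all $j>t$;*

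*(b) if $t$ is discarded, then $w^t\notin\mathcal C$, $\ 4\sum_{j>t}\rho_j(w^t)\le\|\tilde w^t\|$, and $\|w^t\|<c_1\|w^j\|$ for every kept $j<t$ with $w^j\in\mathcal C$.*

*Then the starting point lies on the central path of $F$, the sequence $\{x^t\}$ is the run of the method on $F$, and*
$$KR_t\ge\min\{\|w^j\|:\ j\le t,\ j\text{ kept}\}.\tag{14}$$

**Proof.** Write $\rho=\rho_t(w^t)$ and $v=s_tv^t$, so that $w^t=F^{t-1}(x^t-\rho v)$. By strong monotonicity,
$$v^Tw^t\le v^TF^{t-1}(x^t)-\rho/2\le-\rho/2,$$
which proves (13).

Let $t$ be kept. For $j>t$, the nonnegative function $\rho_j$ vanishes at $w^t$, and hence so does its gradient. Thus $F(x^t)=w^t$ and $F'(x^t)=(F^t)'(x^t)$.

Let $t$ be discarded, and let $G=\lim_jG^j$. Then
$$\|F(x^t)-w^t\|=\|F(G^t(w^t))-F(G(w^t))\|\le2\sum_{j>t}\rho_j(w^t)\le\|\tilde w^t\|/2.$$
Since $w_1^t=x_1^t\ge0$ and $w^t\notin\mathcal C$, the vector $F(x^t)$ violates the first inequality of Lemma 2. So $x^t$ is not admissible.

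It follows that every admissible $x^j$ is kept and has $w^j\in\mathcal C$. Hence the answers at kept steps are correct, and Lemma 2 gives (14). For discarded $t$, (b) and Lemma 2 give
$$R(x^t)\le\|F(x^t)\|\le2\|w^t\|<\gamma R_{t-1},$$
so the rejection is correct as well. ∎

Our first lower bound uses perturbations supported in shrinking balls.

**Proposition 2** *Let $n=2$. Fix $p\ge1/2$, $\beta$, $\gamma$, $\mu_0\in(0,1)$ and a confined method. In each of the following cases there is a test function, with smoothness bounds independent of the method and of $\mu_0$, on which the method started from the central point with parameter $\mu_0$ behaves as stated.*

*(a) If $p\ge1$, the function is 2-smooth and $R_t\ge\exp(-C(t+1))$ for some $C$ and all $t$.*

*(b) If $2\le r\le4$ and $q>q(m,r)$, the function is $r$-smooth and $R_t\ge\exp(-Cq^t)$ for some $C$ and all $t$.*

**Proof.** We will choose positive numbers with $a_0\le\min\{1,\|w^0\|\}$ and $a_t\le c_1a_{t-1}$. Take $v^t=(0,1)$, and keep $t$ if and only if $\|w^t\|\ge a_t$. By (13), condition (b) of Lemma 3 holds provided that
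$$\rho_t(w)>4Ka_t^m\quad\text{and}\quad\rho_t(w)\ge8\sum_{j>t}\sup\rho_j\qquad\text{whenever }\|w\|<a_t.\tag{15}$$
If condition (a) also holds, (14) gives $R_t\ge a_t/K$. Fix a smooth $\omega:\Re^2\mapsto[0,1]$ equal to 1 for $\|w\|\le1/2$ and to 0 for $\|w\|\ge1$. Below, $c>0$ is a constant small enough for (12) to hold.

(a) Let $a_t:=\epsilon^ta_0$ and $\rho_t(w):=c\,a_{t-1}^2\,\omega(w/a_{t-1})$. Condition (a) of Lemma 3 is immediate. Since $m=2$, (15) holds for all sufficiently small $\epsilon\le c_1$. The Hessians of the $\rho_t$ are uniformly bounded and are nonzero only on the disjoint shells $a_{t-1}/2<\|w\|<a_{t-1}$. Hence $G'$ is Lipschitz continuous.

(b) Let $a_t:=\exp(-Sq^t)$ for $t\ge-1$, where $S$ is large, and let $\epsilon:=1/200$. Let $b^t:=w^{t-1}$ if $a_{t-1}\le\|w^{t-1}\|\le a_{t-2}$, and otherwise let $b^t$ be any vector of norm $a_{t-1}$. Put
$$\rho_t(w):=c\,\epsilon^t\,\|w-b^t\|^2\,a_{t-2}^{r-2}\,\omega(w/a_{t-2}).$$
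This has the form $c\epsilon^ta_{t-2}^r\psi(w/a_{t-2})$, with $\psi$ and its first four derivatives bounded uniformly. So $G$ is $r$-smooth. A kept $w^j$ with $j<t$ either equals $b^t$ or has norm at least $a_{t-2}$, which gives condition (a) of Lemma 3.

Let $E_t:=c\,a_{t-1}^2a_{t-2}^{r-2}$. For $\|w\|<a_t$ we have $\rho_t(w)\ge\epsilon^tE_t/4$, while $\sup\rho_j\le4\epsilon^jE_t$ for $j>t$. This gives the second inequality in (15). The first holds if
$$Sq^{t-2}\big(mq^2-2q-(r-2)\big)>\ln\big(16K/(c\epsilon^t)\big).$$
Since $q>q(m,r)\ge1$, this is true for all $t\ge1$ once $S$ is large. ∎

The method of [12] also evaluates $F$ at the point obtained by setting the degenerate components of an iterate to zero. On test functions with $p>1/2$ and $\gamma\le1/10$, our model permits this evaluation near the solution. [Indeed, $\partial F_2/\partial x_1\ge1/5$, so an admissible $x$ with small $x_1$ has $R(0,\tilde x)\ge x_1/5-Kx_1^m$ and $R(x)\le x_1+Kx_1^m$.] Thus Proposition 2 and Proposition 3 below cover that device as well.

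## 5 Lower Bound for Analytic Functions

For smoother $F$, one might hope to exceed the order $\phi$ by interpolating at more points. In this section we show that this fails in high dimension when $p\ge1$. Cutoff functions are not available here. Instead we use the method's own errors: each error moves a trial point in a new direction, and the linear function in that direction separates this point from its recent predecessors.

The proof tracks three numbers. We call $(U,B,P)\in\Re^3_+$ *$S$-bounded* if
$$\max\{B,P\}\le U\le\phi S,\qquad U+B\le\phi^2S,\qquad P\le S,\qquad B+P\le2S.\tag{16}$$
Adding $\Delta\ge0$ to all three numbers gives an $(S+\Delta)$-bounded triple. The golden ratio enters through the following lemma.

**Lemma 4** *Let $(U,B,P)$ be $S$-bounded, $b\ge0$ and $0\le L\le U$. Put $V:=\max\{U,B+L\}$ and $Q:=\max\{P,L,(B+L)/2\}$. Let $(U^+,B^+,P^+)$ be one of the following:*

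*(a) $(U+L,\ U,\ L)$, where $L=\max\{B,P\}$;*

*(b) $(V,\ V,\ Q)$, where $L\le\max\{P+b,\ U-B/2\}$;*

*(c) $(V,\ 2U-L,\ Q)$, where $L>\max\{P+b,\ U-B/2\}$.*

*Then $U^+\ge U$, $P^+\ge P$, and $(U^+,B^+,P^+)$ is $(\phi S+b)$-bounded.*

**Proof.** In all cases $P\le P^+\le U\le U^+$, so $P^+\le\phi S$. Also, $U^+\le U+\max\{B,P\}\le\phi^2S$. It remains to show that
$$B^+\le U^+,\qquad U^++B^+\le\phi^3S+2b,\qquad B^++P^+\le2\phi S+2b.\tag{17}$$
We use $2U+B\le(\phi+\phi^2)S=\phi^3S$ and $\max\{3,\ 1+\phi^3/2,\ 3\phi^3/4\}<2\phi$.

In case (a), (17) follows from $B^+=U\le\phi S$ and the bounds above.

In case (b), $V\le\max\{B+P+b,\ U+B/2\}\le\phi^3S/2+b$. This gives the second inequality in (17), and it bounds both $V+P$ and $V+(B+L)/2\le3V/2$ by $2\phi S+2b$. Finally,
$$V+L\le\max\{2U,\ B+2P+2b\}\le2\phi S+2b.$$

In case (c), $V=B+L>U+B/2>2U-L$, and $U^++B^+=2U+B$. Moreover, $L>P$ and $B^++L=2U$, while
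$$B^++(B+L)/2\le\tfrac34(2U+B)\le2\phi S.\qquad∎$$

We can now show that Algorithm 1 has the best order that is valid in all dimensions.

**Proposition 3** *Let $q>\phi$, and let $n\ge3$ satisfy $2\phi q^{2-n}\le q-\phi$. Fix $p\ge1$, $\beta$, $\gamma$, $\mu_0\in(0,1)$ and a confined method. There is a real analytic test function on which the method, started from the central point with parameter $\mu_0$, has*
$$R_t\ge\exp(-Cq^t)$$
*for some $C$ and all $t$. Its derivatives of each order are bounded independently of the method and of $\mu_0$.*

**Proof.** Let $\mathcal A$ be the algebra of bounded analytic functions on $\{w\in\mathbb C^n:\|\mathrm{Im}\,w\|<1\}$ that are real on $\Re^n$, with the supremum norm $\|\cdot\|_{\mathcal A}$. For $f\in\mathcal A$ and real $w$, Cauchy's estimates give
$$\|f'(w)\|\le\|f\|_{\mathcal A},\qquad|f(w)-f(0)-f'(0)w|\le\|f\|_{\mathcal A}\|w\|^2.\tag{18}$$
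For each real unit vector $v$, the function $\tanh(v^Tw)$ lies in $\mathcal A$ and has norm at most 2. Note that $m=2$. The constants in $O(\cdot)$ below depend only on $K$ and $\gamma$.

*The state of the construction.* Let $S_t:=q^{t-1}S_1$, with $S_1$ to be chosen large. Before step $t\ge1$ we have an $S_t$-bounded triple $(U_t,B_t,P_t)$, with $U_t$ and $P_t$ nondecreasing in $t$. We also have functions $h_t,k_t\in\mathcal A$ that vanish at all kept $w^j$ with $j<t$. Dropping the subscript $t$, we require that
$$h(0)=1,\quad\|h\|_{\mathcal A}\le2^U,\qquad k(0)=0,\quad\partial_1k(0)=1,\quad\|k\|_{\mathcal A}\le2^B,\tag{19}$$
$$|h(w)-1|\le2^P\|w\|\qquad\text{for all }w\in\mathcal C\text{ with }\|w\|\le2^{-P}.\tag{20}$$
By (18) and (19),
$$|k(w)-w_1|\le3K2^B\|w\|^2\qquad\forall w\in\mathcal C.\tag{21}$$

For $w^j\ne0$, let $g_j(w):=\tanh(w^Tw^j/\|w^j\|)$. Initially take
$$h_1:=1-g_0/g_0(w^0),\qquad k_1:=h_1\tanh w_1,\qquad U_1=B_1=P_1:=\log_2\big(6/g_0(w^0)\big).$$
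All requirements then hold if $S_1\ge U_1$.

At step $t$, let $\epsilon:=1/200$ and
$$\rho_t:=\epsilon^t(2^{-U}h)^2.$$
By (18), this choice satisfies (12). It makes $G-G^0$ analytic and uniformly bounded on the complex domain above, which gives the asserted regularity of $F$. Condition (a) of Lemma 3 also holds.

Put $t':=\max\{1,t-n+2\}$. Choose $v^t$ orthogonal to $w^j$ for $t'\le j<t$. This is compatible with $v^t_1=0$, as there are at most $n-2$ such indices. We keep $t$ if and only if
$$w^t\in\mathcal C\qquad\text{or}\qquad\|w^t\|\ge c_12^{-P}.$$
By (18), $2^{-U}\le2^{-U}|h(w^t)|+\|w^t\|$. Together with (13), this gives
$$\epsilon^t2^{-2U}\le4\|\tilde w^t\|+2\|w^t\|^2.\tag{22}$$
In particular, $w^t\neq0$.

*Discarded steps.* In this case we leave the state unchanged. We have $\|w^t\|\le1$ and $\|\tilde w^t\|>2K(w_1^t)^2$, so $\|w^t\|^2\le2\|\tilde w^t\|$. For $j>t$, (18), (22) and $U_j\ge U$ give
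$$\rho_j(w^t)\le2\epsilon^j\big(2^{-2U}+\|w^t\|^2\big)\le20\,\epsilon^{j-t}\|\tilde w^t\|.$$
If $j<t$ is kept and $w^j\in\mathcal C$, then $h(w^j)=0$, and (20) forces $\|w^j\|\ge2^{-P}$. Hence condition (b) of Lemma 3 holds.

*Kept steps.* Write $g:=g_t$ and $\sigma:=\min\{\|w^t\|,1\}$, so that $\sigma/2\le g(w^t)\le\sigma$. We have
$$1/\sigma\le2^{U+O(t)}.\tag{23}$$
This follows from (22) if $w^t\in\mathcal C$, and from $P\le U$ otherwise. By (20) and $c_1\le1/2$, we also have
$$\sigma<c_12^{-P}\quad\Longrightarrow\quad w^t\in\mathcal C\ \text{ and }\ \tfrac12\le h_j(w^t)\le\tfrac32\ \ (1\le j\le t).\tag{24}$$

We define new functions $h^+,k^+$ in three cases, matching those of Lemma 4 with $b:=\log_2(8/c_1)$. In each case they vanish at $w^t$ and at all earlier kept points, and they satisfy the equalities in (19). So only their bounds need to be checked.

**Case (a):** $|k(w^t)|\le g(w^t)|h(w^t)|/4$. Let $L:=\max\{B,P\}$. We claim that $1/\sigma=O(2^L)$. Indeed, suppose $\sigma<\min\{c_1,1/(10K)\}2^{-L}$. Then (21) and (24) give
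$$k(w^t)\ge\sigma-5K2^B\sigma^2\ge\sigma/2,\qquad g(w^t)|h(w^t)|/4\le3\sigma/8,$$
a contradiction. Choose $\theta\in[-1/4,1/4]$ with $k(w^t)=\theta g(w^t)h(w^t)$, and let
$$h^+:=\Big(1-\frac{g}{g(w^t)}\Big)h,\qquad k^+:=\frac{k-\theta gh}{1-\theta\,\partial_1g(0)}.$$
Since $|\partial_1g(0)|\le1$ and $B\le U$, we have $\|h^+\|_{\mathcal A}=O(2^{U+L})$ and $\|k^+\|_{\mathcal A}=O(2^U)$. By (20) and $|g(w)|\le\|w\|$, we have $|h^+(w)-1|=O(2^L\|w\|)$ for $w\in\mathcal C$ with $\|w\|\le2^{-L}$.

In the two remaining cases, $|k(w^t)|>g(w^t)|h(w^t)|/4$. Then $\theta:=h(w^t)/k(w^t)$ satisfies $|\theta|<8/\sigma$. Let
$$L:=\min\{U,\ \log_2\max\{1,|\theta|\}\},\qquad h^+:=h-\theta k.$$
By (23), $|\theta|\le2^{L+O(t)}$. Hence, with $V$ and $Q$ as in Lemma 4, $\|h^+\|_{\mathcal A}\le2^{V+O(t)}$. For $w\in\mathcal C$ with $\|w\|\le2^{-Q}$, (20), (21) and $B+L\le2Q$ give
$$|h^+(w)-1|\le2^P\|w\|+|\theta|\big(\|w\|+3K2^B\|w\|^2\big)\le2^{Q+O(t)}\|w\|.$$

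**Case (b):** $L\le\max\{P+b,\ U-B/2\}$. Let $k^+:=h^+\tanh w_1$. Then $\|k^+\|_{\mathcal A}\le2^{V+O(t)}$.

**Case (c):** $L>\max\{P+b,\ U-B/2\}$. Here $2^L\le|\theta|<8/\sigma$, so (24) applies, and $|k(w^t)|\le\frac32\,2^{-L}$. We now use the new direction. The function
$$\psi(w):=h_{t'}(w)\tanh\big((v^t)^Tw\big)$$
vanishes at all earlier kept points: at those with $j<t'$ by its first factor, and at the others by its second. Also, $\psi(0)=\partial_1\psi(0)=0$ and $\|\psi\|_{\mathcal A}\le2^{U_{t'}+1}$. By (13) and (24),
$$|\psi(w^t)|\ge\rho_t(w^t)/8\ge\epsilon^t2^{-2U}/32.$$
Let $k^+:=k-\big(k(w^t)/\psi(w^t)\big)\psi$. Since $B\le2U-L$, we obtain
$$\|k^+\|_{\mathcal A}\le2^{2U-L+U_{t'}+O(t)}.$$

*Completing the induction.* In every case, set $h_{t+1}:=h^+$ and $k_{t+1}:=k^+$. Obtain $(U_{t+1},B_{t+1},P_{t+1})$ by adding $\Delta_t:=U_{t'}+C_0t$ to each entry of the corresponding triple in Lemma 4. The estimates above show that (19) and (20) hold at step $t+1$, for a suitable $C_0$ depending only on $K$ and $\gamma$. The new triple is $(\phi S_t+b+\Delta_t)$-bounded. By (16) and the choice of $n$,
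$$U_{t'}\le U_1+\phi q^{2-n}S_t\le U_1+(q-\phi)S_t/2.$$
Choose $S_1\ge U_1$ so large that $b+U_1+C_0t\le(q-\phi)S_t/2$ for all $t\ge1$. Then the new triple is $S_{t+1}$-bounded, as required.

Finally, (16) and (23) give $\|w^t\|\ge2^{-\phi S_t-O(t)}$ for every kept $t\ge1$. The proposition follows from (14). ∎

Propositions 1–3 settle the best order valid in all dimensions for $p\ge1$ and every $r\ge2$. The test functions have uniform smoothness bounds, so Proposition 1 applies to them for all sufficiently small $\mu_0$, and the upper and lower bounds concern the same problems and starting points. We have not determined the best order for $p<1$ and $r>4p$, or in a fixed dimension for $r>4$, and our lower bounds do not address randomized methods.
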